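# The non-parametric MLE can miss the parametric rate in mixtures of power series distributions of dimension three or more

Claude

*Autonomous unpublished manuscript*

**Abstract.** Balabdaoui, Besdziek and Wang studied conditionally independent multivariate mixtures of power series distributions with a compactly supported mixing distribution. They conjectured that the non-parametric maximum likelihood estimator (MLE) of the probability mass function converges at the rate $n^{-1/2}$ in the $\ell_p$-distances. We disprove this in every fixed dimension $d\ge3$, for every $p\in[1,\infty]$, and for each of the Poisson, Geometric, Negative Binomial and Logarithmic families. In the counterexample, the mixing distribution consists of one atom and a continuous part on the surface of a suitable ellipsoid. Along an infinite sequence of sample sizes, with probability tending to one, the error of the MLE on a fixed finite set of cells is at least $(\log n)^{(d-2)/2}n^{-1/2}$, up to powers of $\log\log n$. This holds for all large $n$ if the weight of the atom may depend on $n$. For the same example, we prove an upper bound of this order along a set of sample sizes of logarithmic density one. We also show that, for these families, the conjectured rate does hold when a compactly supported mixing distribution dominates a multiple of Lebesgue measure on some cube.

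## 1 Introduction

### 1.1 General scope and existing literature

A common model for a vector of counts makes its coordinates independent given a latent parameter, whose distribution is left unspecified. The model is convex and can be fitted by maximum likelihood without any tuning [9]. When the model is correct, one expects the fitted cell probabilities to converge at least as fast as the observed frequencies, which ignore the model. This paper shows that they need not.

Let $b(\theta)=\sum_{k\ge0}b_k\theta^k$ have positive coefficients and radius of convergence $R$, and let $\mathcal T=\{\theta\ge0:b(\theta)<\infty\}$. The associated power series distribution (PSD) is $f_\theta(k)=b_k\theta^k/b(\theta)$. The standard examples are:

- the *Poisson* family, with $b_k=1/k!$;
- the *Geometric* family, with $b_k=1$;
- the *Negative Binomial* family, with $b_k=\binom{k+v-1}{k}$ for a given $v>0$;
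- the *Logarithmic* family, shifted to start at zero, with $b_k=1/(k+1)$.

For $k\in\mathbb N^d$ and $\theta\in\Theta=\mathcal T^d$, the symbols $b_k$, $k!$, $\theta^k$, $b(\theta)$ and $f_\theta(k)$ denote products over the coordinates, and $|k|=k_1+\dots+k_d$. We observe $n$ independent vectors with probability mass function
$$\pi_0(k)=\int_\Theta f_\theta(k)\,dQ_0(\theta).$$
Let $\hat Q_n$ be any maximizer of the likelihood over all mixing distributions on $\Theta$; see [2] for its existence. Let $\hat\pi_n$ be the corresponding mixture, and let $\bar\pi_n$ be the empirical estimator.

Following the univariate results of [10] and [1], Balabdaoui, Besdziek and Wang [2] obtained the Hellinger rate $(\log n)^{1+d/2}n^{-1/2}$ for $\hat\pi_n$ in fixed dimension. Their main assumption is that $Q_0$ has compact support in $[0,R)^d$. They showed that $\bar\pi_n$ and a hybrid estimator attain the rate $n^{-1/2}$ in every $\ell_p$-distance. The MLE outperformed both in their simulations, and they conjectured that it has the rate $n^{-1/2}$ as well [2, Sections 3 and 6].

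The known results support this conjecture. For $d=1$, Lambert and Tierney [8] and Böhning and Patilea [3] proved that the fitted cell probabilities are asymptotically normal, under conditions on $Q_0$ near the origin. For Poisson mixtures in any dimension, Zhang and Volgushev [14] proved the parametric rate when $Q_0$ is finitely supported and the likelihood is maximized over a compact parameter set. Their result covers all square-integrable linear functionals. For univariate Poisson mixtures, Han, Martínez León and Qian [7] obtained the parametric rate up to logarithms on fixed sets of cells, uniformly over all $Q_0$.

Our main result, Theorem 1, shows that for $d\ge3$ a logarithmic loss really occurs. It is already present in the cells with $|k|\le6$, so it cannot be attributed to rarely observed counts. Restricting the MLE to a compact box does not remove it.

Informally, the cause is as follows. Suppose that $Q_0$ is spread over a hypersurface. The MLE can fit noise by moving its support points slightly off this surface. A mean squared displacement of $L/\sqrt n$ distorts the first few cell probabilities, at a cost of about $L^2$ in log-likelihood. However, each doubling of $L$ makes about $M=(\log n)^{d-2}$ further directions of the noise accessible. Balancing the gain $M\log L$ against the cost $L^2$ gives $L\approx\sqrt M$.

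Bias caused by a positivity constraint is familiar from maximum likelihood estimation of low-rank quantum states [11, 12], and the effect found here is of a related kind. The proof also uses three known tools: the basic inequality for convex models [13], Glaeser's inequality for non-negative functions [6], and the classical device of integrating a non-negative polynomial that vanishes on the support of $Q_0$.

### 1.2 Organization of the paper

Section 2 describes the counterexample and proves the lower and upper bounds. Section 3 proves the parametric rate for mixing distributions with a full-dimensional part. Section 4 lists what remains open. The proofs of two lemmas, which depend on the PSD family, are in the Appendix.

## 2 Rate of convergence

### 2.1 Assumptions on the mixture model

Throughout this section, $d\ge3$ is fixed.

**Assumption (B1).** One of the following holds.

- (i) The family is Poisson.
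- (ii) $R=1$, $b_{k+1}/b_k\to1$ and $|\log b_k|=O(\log k)$ as $k\to\infty$.

Case (ii) covers the other three families listed above.

**Assumption (B2).** For some $a\in(0,R)$ and $\eta\in(0,1/2]$,
$$Q_0=(1-\eta)\,\delta_{\mathbf a}+\eta\,Q_S,\qquad \mathbf a=(a,\dots,a).$$
Here $Q_S$ is a probability measure on a surface $S=\{q=0\}\subset(0,a/d)^d$. Its density with respect to the normalized surface measure $\sigma$ is bounded away from $0$ and $\infty$. The surface is as follows.

- In case (i), $S$ is any sphere in $(0,a/d)^d$, and $q(z)=|z-z_0|^2-\rho^2$.
- In case (ii), $S=S_\rho$ is the zero set of
$$q(z)=q_\rho(z)=\varepsilon^2\sum_{j<d}(z_j-\rho)^2+(z_d-\rho)^2-\varepsilon^2\rho^2/4,$$
where first $\varepsilon>0$ and then $\rho>0$ are chosen small enough for Lemma 1. This choice depends only on the family, $a$ and $d$.

The support of $Q_0$ is a compact subset of $(0,R)^d$, and Assumptions (A1)–(A4) of [2] all hold.

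### 2.2 Rate of convergence of the non-parametric MLE

A set $\mathcal N$ of positive integers has logarithmic density one if $\sum_{n\in\mathcal N,\,n\le N}1/n\sim\log N$.

**Theorem 1.** *Let $d\ge3$ and assume (B1) and (B2). There is a constant $C$ such that the following statements hold with*
$$\delta_n^{\pm}=\frac{(\log n)^{(d-2)/2}}{\sqrt n}\,(\log\log n)^{\pm C}.$$

1. *For every fixed $\eta\in(0,1/2]$, there is an infinite set of sample sizes along which*
$$P\Big(\max_{|k|\le6}|\hat\pi_n(k)-\pi_0(k)|\ge\delta_n^-\Big)\to1. \tag{1}$$
*In particular, $\ell_p(\hat\pi_n,\pi_0)$ is not $O_{\mathbb P}(n^{-1/2})$ for any $p\in[1,\infty]$.*
2. *There are weights $\eta_n\in(0,1/2]$ such that, with $\eta=\eta_n$, statement (1) holds along all sample sizes.*
3. *For every fixed $\eta\in(0,1/2]$, we have $P(\ell_1(\hat\pi_n,\pi_0)\le\delta_n^+)\to1$ along a set of sample sizes of logarithmic density one.*

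**Remark 1.** We have $\mathbb E\,\ell_1(\bar\pi_n,\pi_0)\le n^{-1/2}\sum_k\sqrt{\pi_0(k)}=O(n^{-1/2})$, uniformly in $\eta$. In parts 1 and 2, the ratio of the error of the MLE to that of the empirical estimator therefore tends to infinity in probability.

**Remark 2.** The theorem also holds for the MLE restricted to any compact subset of $\Theta$ that contains $[0,a]^d$. Indeed, the proof uses the inequality in (2) below only on $[0,a]^d$.

We first fix the notation, and drop the index $n$ from the estimators. Put
$$m=\log n,\qquad \Lambda=\log m,\qquad x=\eta\sqrt n.$$
We allow $\eta$ to depend on $n$, subject to $x\ge n^{c_0}$ for a fixed $c_0>0$. The constants $c,C$ may change from line to line, but they do not depend on $n$, $\eta$, the sample or the choice of maximizer. All estimates are for large $n$, with the same uniformity. We write

- $X\preceq Y$ if $|X|\le m^CY$ for some $C$;
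- $X\ll Y$ if $|X|\le m^{-C}Y$ for every fixed $C$.

Let $\mathcal H=L_2(\pi_0)$, with inner product $\langle\cdot,\cdot\rangle$ and norm $\|\cdot\|$. We write $g\approx h$ if $\|g-h\|\ll n^{-1/2}$. To $g\in\mathcal H$ we attach the power series
$$F_g(z)=\sum_kg(k)b_kz^k.$$
Set $d\mu_0=dQ_0/b$ and $d\hat\mu=d\hat Q/b$, so that $\hat\pi(k)=b_k\int\theta^kd\hat\mu$, and likewise for $\pi_0$. Define the noise and the residual by
$$\xi=\bar\pi/\pi_0-1,\qquad r=\bar\pi/\hat\pi-1,$$
where $\bar\pi/\hat\pi=0$ at unobserved cells. The optimality condition for the MLE [9] reads
$$D(\theta):=-F_r(\theta)=b(\theta)\Big\{1-\sum_k\frac{\bar\pi(k)}{\hat\pi(k)}f_\theta(k)\Big\}\ge0,\quad\text{with equality }\hat Q\text{-a.e.} \tag{2}$$
We measure the residual by
$$\kappa=n\int D\,d\mu_0=n\Big(1-\sum_k\frac{\bar\pi\pi_0}{\hat\pi}\Big)\ge0,\qquad \lambda=\sqrt n\sum_k\pi_0|r|.$$

The weights $\pi_*(k)=b_ka^{|k|}$ define a second inner product $\langle\cdot,\cdot\rangle_*$, which does not depend on $\eta$. With $\omega=(1-\eta)/b(\mathbf a)$,
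$$1\le\frac{\pi_0(k)}{\omega\pi_*(k)}\le1+Cd^{-|k|}, \tag{3}$$
so the two norms are equivalent. On compact subsets of $[0,a/d)^d$, termwise differentiation gives
$$|\partial^\beta F_g|\le C_\beta\sum_kd^{-|k|}\pi_0(k)|g(k)|. \tag{4}$$
The surface enters through the two compact quadratic forms
$$|g|_0^2=\int F_g^2\,d\sigma,\qquad |g|_1^2=\int|\nabla F_g|^2d\sigma,$$
and the two subspaces
$$\mathcal K=\{g:F_g=0\text{ on }S\},\qquad \mathcal I=\{g:F_g\text{ is a polynomial divisible by }q^2\}.$$
Both forms vanish on $\mathcal I$. The first lemma is proved in the Appendix.

**Lemma 1.** *If $g$ is $*$-orthogonal to $\mathcal K$, then $|g|_1\le C|g|_0^{3/4}\|g\|^{1/4}$.*

Next we count eigenvalues with respect to $\langle\cdot,\cdot\rangle_*$. Let $\nu(y)$ be the number of eigenvalues of the form $y^2|\cdot|_0^2+y|\cdot|_1^2$ that are at least $1$. Let $V_i\subset\mathcal K$ be the spectral subspace of the restriction of $|\cdot|_1^2$ to $\mathcal K$, for the eigenvalues in $(e^{-i-1},e^{-i}]$. Put
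$$M_i=\dim V_i,\qquad N_i=\nu\big(e^{i+\lceil\log^3i\rceil}\big)-\nu\big(e^{i-\lceil\log^3i\rceil}\big).$$

**Lemma 2.** *The following properties hold.*

1. *$M_i\le Ci^{d-1}$ for all $i\ge1$.*
2. *There is an integer $C_1$ such that, for every large integer $I$, some $i\in[I,C_1I)$ satisfies $N_i+i^{d-2}\le(\log i)^{d+3}M_i$.*
3. *$N_i\le i^{d-2}(\log i)^4$ for all $i$ outside a set of density zero.*

*Proof.* Let $J(I)=I/\log I$ in case (i), and $J(I)=I$ in case (ii). Take $j=\lceil CJ(I)\rceil$, with $C$ so large that $\sum_{|k|>j}\pi_0(k)\le e^{-3I}$. Requiring the Taylor polynomial of $F_g$ of degree $j$ to be divisible by $q^2$ imposes at most $Cj^{d-1}$ linear conditions. Under these conditions, (4) gives $|g|_0^2+|g|_1^2\le Ce^{-3I}\|g\|_*^2$. By the min-max principle,
$$\nu(e^I)\le CJ(I)^{d-1}.$$
This also bounds the number of eigenvalues of $|\cdot|_1^2$ on $\mathcal K$ above $e^{-I}$, which proves property 1.

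For a lower bound on that number, take $F_g=qG$, where $G$ is a polynomial of degree at most $j\ge1$ in $z_1,\dots,z_{d-1}$. The projection of $\sigma$ on these coordinates dominates a multiple of Lebesgue measure on a cube. Expanding $G$ in Legendre polynomials on that cube shows that its coefficients satisfy
$$\max_kG_k^2\le C^j\int G^2d\sigma\le C^{j+1}|g|_1^2.$$
Hence $\|g\|_*^2\le C^j|g|_1^2\max_{|k|\le j+2}b_k^{-1}$. For $j=\lfloor cJ(I)\rfloor$ with $c$ small, the factor multiplying $|g|_1^2$ is less than $e^I$. So at least $cJ(I)^{d-1}$ eigenvalues exceed $e^{-I}$.

For large $C_1$, the two counts give $\sum_{I\le i<C_1I}M_i\ge J(I)^{d-1}$. Telescoping gives $\sum_{i\le I}N_i\le CI^{d-1}\log^3I$. Comparing the sums over $[I,C_1I)$ proves property 2. The second bound also shows that only $O(I/\log I)$ indices in $[I/2,I]$ violate the inequality in property 3. $\square$

Let $B=\{k:|k|\le Cm\}$, with $C$ such that $\pi_0(B^c)\le n^{-10}$. Let $\Omega_n$ be the event that all observations lie in $B$ and $\|\xi\|^2\le m^{d+1}/n$. Since $\mathbb E\|1_B\xi\|^2\le|B|/n$, we have $P(\Omega_n)\to1$. We work on $\Omega_n$ from now on. Put
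$$s(k)=\sqrt{\pi_0(k)/n}+1/n.$$
The next lemma uses only the exponential tails of $\pi_0$.

**Lemma 3.** *We have $\kappa\preceq1$ and $\Delta:=\sum_k(\hat\pi-\pi_0)^2/(\hat\pi+\pi_0)\preceq1/n$. Consequently, $|\hat\pi-\pi_0|\preceq s$ on $\mathbb N^d$.*

*Proof.* Let $\psi=(\hat\pi-\pi_0)/(\hat\pi+\pi_0)$. Then $\psi\ge(1-\pi_0/\hat\pi)/2$ at the observed cells, $\sum\pi_0\psi=-\Delta/2$ and $\|\psi\|^2\le\Delta$. Therefore
$$\frac{\kappa}{2n}+\frac\Delta2\le\langle\xi,\psi\rangle\le\|\xi\|\sqrt\Delta,$$
which gives the claims. $\square$

We record three estimates for later use. Since $\min(\pi_0,s^2/\pi_0)\le4/n$,
$$\sup|g|\le C\ \text{ and }\ \pi_0|g|\preceq s\text{ on }B\quad\Longrightarrow\quad\|g\|\preceq n^{-1/2}. \tag{5}$$
Since $\pi_0(k)=n^{-o(1)}$ for $|k|\le\Lambda^2$,
$$\|g\|\preceq n^{-1/2}\ \text{ and }\ |g(k)|\le Cd^{-|k|}\text{ for all }k\quad\Longrightarrow\quad\sup|g|\ll1. \tag{6}$$
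Finally, let $S(y)$ be the set of points of $S$ within distance $1/m$ of $y$. For a finite measure $\varsigma$ on $S$ and a polynomial $G$ of degree $O(m)$, we have the Plancherel–Pólya inequality (see [5, Chapter 5])
$$\int G^2d\varsigma\le Cm^{d-1}\sup_{y\in S}\varsigma(S(y))\int G^2d\sigma. \tag{7}$$
To verify it, write $\nabla_S$ for the derivative along $S$. The Sobolev inequality on $S(y)$ bounds $G(y)^2$ by $Cm^{d-1}\sum_{j\le d}m^{-2j}\int_{S(y)}|\nabla_S^jG|^2d\sigma$. Now integrate in $y$ and apply Bernstein's inequality for spherical polynomials.

Taking $\varsigma$ to be a point mass also gives $\sup_S|G|\preceq\int|G|\,d\sigma$. We will apply these inequalities to $F_g$ and its first derivatives. By (4), truncating $g$ to $B$ changes those functions on $S$ by at most $Cn^{-5}\|g\|$.

We now decompose the MLE according to the location of its support points. Let $U_S$ and $U_a$ be the $1/m$-neighbourhoods of $S$ and $\mathbf a$. Let $\hat\mu_{\rm far}$ be the restriction of $\hat\mu$ to the rest of $\Theta$, and put $\pi_{\rm far}(k)=b_k\int\theta^kd\hat\mu_{\rm far}$. For $\theta\in U_S$, let $\theta^\circ$ be the nearest point of $S$. Let $\hat\sigma$ be the image of $\hat\mu|_{U_S}$ under $\theta\mapsto\theta^\circ$. Define $v\in\mathcal H$ by
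$$\langle v,g\rangle=\int_{U_S}\big\{F_g(\theta^\circ)+(\theta-\theta^\circ)\cdot\nabla F_g(\theta^\circ)\big\}d\hat\mu-\int_SF_g\,d\mu_0. \tag{8}$$
Note that $v\perp\mathcal I$. The quantity that will be shown to diverge is
$$L=\sqrt n\int\Psi\,d\hat\mu,\qquad\Psi(\theta)=|\theta-\mathbf a|^2q(\theta)^2.$$
The polynomial $\Psi$ has degree six, vanishes on the support of $Q_0$, and is at least $c\,\mathrm{dist}(\theta,S\cup\{\mathbf a\})^2$. Hence
$$c\sqrt n\int\mathrm{dist}(\theta,S\cup\{\mathbf a\})^2d\hat\mu\le L\le C\sqrt n\max_{|k|\le6}|\hat\pi(k)-\pi_0(k)|\preceq1. \tag{9}$$

**Lemma 4.** *On $B$ we have $\hat\pi=\pi_0(1+v+u)+\pi_{\rm far}$, for a function $u$ supported on $B$. Moreover:*

1. *$\pi_{\rm far}\preceq s$ on $B$;*
2. *$\sup|u|\preceq n^{-1/2}$;*
3. *$|v(k)|\le Cd^{-|k|}$, $\|v\|\preceq n^{-1/2}$ and $\sup|v|\ll1$;*
4. *$\hat\sigma(S(y))\le\Lambda^C\eta\,m^{1-d}$ for all $y\in S$, and hence $\hat\sigma(S)\preceq\eta$.*

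*Proof.* Outside $U_S\cup U_a$ we have $\Psi\ge c/m^2$. So for $k\in B$, Lemma 3 gives
$$\pi_{\rm far}(k)\preceq b_k\int\Psi\,\theta^kd(\hat\mu-\mu_0)\preceq\max_{|\beta|\le6}\frac{b_k}{b_{k+\beta}}\,s(k+\beta)\preceq s(k).$$
This is property 1.

Put $\alpha_0=\hat\mu(U_a)-\omega$ and $\alpha=\int_{U_a}(\theta-\mathbf a)\,d\hat\mu$. Let $G$ be $q^2$ or $q^2\cdot(z_j-a)$. Then $G\preceq\Psi$ outside $U_a$, and $\int G\,d(\hat\mu-\mu_0)\preceq n^{-1/2}$. A Taylor expansion at $\mathbf a$ and (9) yield $\alpha_0G(\mathbf a)+\alpha\cdot\nabla G(\mathbf a)\preceq n^{-1/2}$. Since $q(\mathbf a)\ne0$, we get $|\alpha_0|+|\alpha|\preceq n^{-1/2}$.

Now expand $\theta^k$ to first order, about $\theta^\circ$ on $U_S$ and about $\mathbf a$ on $U_a$. For $k\in B$, its second derivatives on these sets are at most $Cm^2a^{|k|}$. The function $\pi_0u$ consists of the two remainders and of the terms in $\alpha_0$ and $\alpha$. Property 2 follows from (9).

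The first bound in property 3 follows from (4) and (8). Lemma 3 and properties 1 and 2 give $\pi_0|v|\preceq s$ on $B$. So (5) and (6) give the other two bounds.

For property 4, take an odd integer $j\sim m/\Lambda^2$, and let $\chi(t)=\sin(j\arcsin t)/(jt)$. This is an even polynomial. It satisfies $|\chi|\le\min(1,1/(j|t|))$ on $[-1,1]$, and $|\chi|\ge1/2$ for $|t|\le c/j$. Consider the non-negative polynomial
$$G(\theta)=|\theta-\mathbf a|^2\,\chi\big(|\theta-y|/\mathrm{diam}\,S\big)^{2d}.$$
It is at least $c$ within distance $2/m$ of $y$, and $\int G\,d\mu_0\le C\eta j^{1-d}$. Its degree is $O(j)$ and its coefficients are at most $C^j$. Since $j\log j=o(m)$, Lemma 3 gives $|\int G\,d(\hat\mu-\mu_0)|\le n^{-1/2+o(1)}$. This is smaller than $\eta j^{1-d}$, because $\eta\ge n^{c_0-1/2}$. $\square$

In particular, $\hat\pi\ge\pi_0/2$ on $B$. The function $w=1_B(1-\pi_0/\hat\pi)$ therefore satisfies
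$$|w|\le1,\qquad r=\xi-w-\xi w,\qquad\|w\|+\|r\|\preceq n^{-1/2}, \tag{10}$$
where the last bound uses (5).

In case (i), split $\pi_{\rm far}=\pi_{\rm mid}+\pi_{\rm out}$, where $\pi_{\rm out}$ comes from the points with $\theta_1+\dots+\theta_d>\Lambda^3$. In case (ii), put $\pi_{\rm mid}=\pi_{\rm far}$ and $\pi_{\rm out}=0$. Let
$$w_2=1_B\,\pi_{\rm out}/\hat\pi,\qquad w_1=w-w_2=1_B\{(v+u)(1-w)+\pi_{\rm mid}/\hat\pi\}.$$
By (5), both have norm $\preceq n^{-1/2}$.

Let $j_n$ be the largest integer such that $\pi_*\ge1/n$ on $B_0:=\{|k|\le j_n\}$. Then $B_0\subset B$, and $\pi_0\le n^{-1+o(1)}$ outside $B_0$. In case (i), this holds because $j_n\sim m/\Lambda$ and $\pi_*(k)\le(da)^{|k|}/|k|!$. In case (ii), it holds because $a^{j_n}$ is within a power of $m$ of $1/n$.

The next lemma says that the far support points matter in only a few directions. It is proved in the Appendix.

**Lemma 5.** *There are a non-random subspace $\mathcal E\subset\mathcal H$ and a non-random finite set $\mathcal G\subset\mathcal H$, with $\dim\mathcal E+\log|\mathcal G|\le\Lambda^C$, such that:*

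1. *$\mathrm{dist}(1_{B_0}\pi_{\rm far}/\pi_0,\ \mathcal E+\mathcal I)\ll n^{-1/2}$;*
2. *$\mathrm{dist}(1_B\pi_{\rm mid}/\hat\pi,\ \mathcal G)\ll n^{-1/2}$;*
3. *$\pi_{\rm out}(B)\ll n^{-1/2}$, and $\langle g,w_2\rangle\ll1/n$ uniformly over all $g\perp\mathcal I$ with $\|g\|\le n^{-1/2}$ and $|g(k)|\le d^{-|k|}$.*

We can now bound the residual. The point is that only $N_i$ enters, rather than the total number of fitted directions, which can be of order $m^{d-1}$.

**Proposition 1.** *Let $i$ be an integer with $i\le\log x\le i+\Lambda^2$. With probability tending to one,*
$$\kappa+\lambda^2+n\,\ell_1(\hat\pi,\pi_0)^2\le\Lambda^C(N_i+1).$$

*Proof.* **Step 1: the function $D$ on $S$.** Since $D\ge0$ and $\mu_0\ge c\eta\sigma$, we have $\int|D|\,d\sigma\le C\kappa/(n\eta)$. By (4), the first two derivatives of $D$ are $O(\lambda/\sqrt n)$ on a fixed neighbourhood of $S$. Take $\Gamma=C\lambda/\sqrt n$ with $C$ large. For $y\in S$, the point $y-\nabla D(y)/\Gamma$ lies in this neighbourhood, so
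$$0\le D\big(y-\nabla D(y)/\Gamma\big)\le D(y)-|\nabla D(y)|^2/(2\Gamma).$$
This is Glaeser's inequality. Integrating it, and using the supremum bound after (7), we obtain
$$x|r|_1^2\le C\lambda\kappa/n,\qquad x|r|_0\preceq n^{-1/2}. \tag{11}$$

**Step 2: directions that are fitted completely.** Let $A$ be the self-adjoint operator on $\mathcal H$ with
$$\langle Ag,g\rangle=x^2|g|_0^2+x|g|_1^2.$$
Put $T=e^{\Lambda^2}$. Let $\Pi$ be the spectral projection of $A$ for $[T,\infty)$, and let $W$ be its spectral subspace for $[1/T,T)$. The min-max principle and $i\asymp m$ give
$$\dim W\le\nu(CxT)-\nu(x/(CT))\le N_i.$$
Every $g$ in the range of $\Pi$ is orthogonal to $\mathcal I$. It can be written as $g=Ag'$ with $\langle Ag',g'\rangle\le\|g\|^2/T$. Apply the Cauchy–Schwarz inequality to $\pi_0(k)g(k)=\langle Ag',1_{\{k\}}\rangle$ and use (4). This gives
$$|g(k)|\le C\sqrt{n/T}\;d^{-|k|}\,\|g\|. \tag{12}$$

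By (10), (11) and Lemma 3, $\langle Ar,r\rangle\preceq1/n$, so $\Pi r\approx0$. By (12), $\|\Pi(\xi w)\|\le C\sqrt{n/T}\,\|\xi\|\|w\|$, so $\Pi(\xi w)\approx0$. By (12) and Lemma 5, $\Pi w_2\approx0$. The identity in (10) now yields
$$\Pi w_1\approx\Pi\xi. \tag{13}$$

**Step 3: a refined basic inequality.** Let $\pi_{\rm in}=\hat\pi-\pi_{\rm out}$. Integrating the equality in (2) over the corresponding part of $\hat Q$ gives $\sum\bar\pi\pi_{\rm in}/\hat\pi=\sum\pi_{\rm in}$. Since $w_1=(\pi_{\rm in}-\pi_0)/\hat\pi$ on $B$,
$$\frac\kappa n-\pi_0(B^c)\le\sum_B(\bar\pi-\hat\pi)w_1=\langle\xi,w_1\rangle-\sum_B\hat\pi w_1^2-\sum_B\pi_{\rm out}w_1.$$
By Lemma 4, $\sum_B\hat\pi w_1^2\ge\|w_1\|^2-o(1/n)$. Since $\pi_{\rm mid}\ge0$, the last sum is at least $\langle w_2,v+u\rangle$. This is $o(1/n)$ by Lemma 4 and property 3 of Lemma 5. Put $w^\perp=w_1-\Pi w_1$. By (13), $\langle\Pi(\xi-w_1),w_1\rangle=o(1/n)$, and therefore
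$$\kappa/n+\|w^\perp\|^2\le\langle\xi,w^\perp\rangle+o(1/n). \tag{14}$$

**Step 4: covering.** Let $\|g\|=1$. From (8), (9), $\hat\sigma(S)\preceq\eta$ and (7),
$$\sqrt n\,\langle v,g\rangle\preceq x\sup_S|F_g|+\sqrt x\,\sup_S|\nabla F_g|\preceq\langle Ag,g\rangle^{1/2}+n^{-4}.$$
Applying this to the spectral subspace for $[0,1/T)$ shows that $\mathrm{dist}(v-\Pi v,W)\ll n^{-1/2}$. Moreover,
$$w_1\approx v+1_{\{|k|\le\Lambda^2\}}u+1_B\pi_{\rm mid}/\hat\pi,$$
and each term on the right has norm $\preceq n^{-1/2}$.

Consider the non-random set of all values that $w^\perp$ can take on $\Omega_n$. By Lemma 5 and the volume bound for finite-dimensional balls, it is covered by $e^H$ balls of radius $\ll n^{-1/2}$, where $H=\Lambda^C(N_i+1)$. We choose their centres in the set itself. The centres are then bounded by $3$ in absolute value, by $|w_1|\le2$ and (12).

Now $\langle\xi,g\rangle$ is the centred sample mean of $g$. Bernstein's inequality and a union bound show that, with probability at least $1-e^{-H}$, every centre $g$ satisfies
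$$\langle\xi,g\rangle\le C\big(\|g\|\sqrt{H/n}+H/n\big).$$
Since $\|\xi\|\preceq n^{-1/2}$, the same bound holds for $w^\perp$. With (14), it gives $\kappa+n\|w^\perp\|^2\le CH$.

**Step 5: the $\ell_1$-distance.** Since $w\ge w_1$, we have $(\pi_0-\hat\pi)_+\le\pi_0|w_1|$ on $B$. By (13),
$$\ell_1(\hat\pi,\pi_0)=2\sum(\pi_0-\hat\pi)_+\le2\|w^\perp\|+2\sum\pi_0|\Pi\xi|+o(n^{-1/2}).$$
The variable $\pi_0(k)(\Pi\xi)(k)=\langle\xi,\Pi1_{\{k\}}\rangle$ is centred, with variance at most $\pi_0(k)/n$. So $\sum\pi_0|\Pi\xi|=O_{\mathbb P}(n^{-1/2})$. Finally, $\lambda\le2\sqrt n\,\ell_1(\hat\pi,\bar\pi)+1$ and $\ell_1(\bar\pi,\pi_0)=O_{\mathbb P}(n^{-1/2})$. $\square$

The next proposition is the source of the lower bound. The noise in $V_i$ must either be fitted, which forces $L$ to be large, or be left in the residual, which (11) limits.

**Proposition 2.** *Let $i\le\log x\le i+\Lambda^2$ and $M_i\ge\sqrt m$, and put $\tau=xe^{-i}$. With probability tending to one,*
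$$M_i\le\Lambda^C\big(\tau L+\lambda\kappa/\tau\big).$$

*Proof.* Let $g\in V_i$ and $h\in\mathcal H$. Write $h=h'+h''$, where $h'\in\mathcal K$ and $h''$ is $*$-orthogonal to $\mathcal K$. Then $|h''|_0=|h|_0$, and
$$|\langle g,h\rangle_*|=|\langle g,h'\rangle_*|\le e^{(i+1)/2}\|g\|_*|h'|_1.$$
Applying Lemma 1 to $h''$ gives
$$|\langle g,h\rangle_*|\le Ce^{i/2}\|g\|\big(|h|_1+|h|_0^{3/4}\|h\|^{1/4}\big). \tag{15}$$
In particular, $V_i$ is $*$-orthogonal to $\mathcal I$.

Let $V$ consist of those $g\in V_i$ that vanish on $\{|k|\le\Lambda^2\}$ and are $*$-orthogonal to $\mathcal E$. This space is non-random, and $M:=\dim V\ge M_i/2$. Fix $g\in V$ with $\|g\|=1$. By (3),
$$\langle g,h\rangle-\omega\langle g,h\rangle_*\ll\|h\|\qquad(h\in\mathcal H). \tag{16}$$
Let $B_1=\{\pi_0>n^{-0.9}\}\subset B_0$, and take $h=1_{B_1^c}g$. By (4), $|h|_0+|h|_1\le Cn^{-0.45}\|h\|$. Since $\|h\|_*^2=\langle g,h\rangle_*$ and $e^{i/2}\le n^{1/4}$, (15) gives
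$$\|1_{B_1^c}\,g\|\le Cn^{-0.08}. \tag{17}$$

On $B_1$ we have $\hat\pi/\pi_0-1\preceq n^{-0.05}$ and
$$\xi=r\,\hat\pi/\pi_0+v+u+\pi_{\rm far}/\pi_0.$$
Together with (17), this implies
$$\langle1_{B_1}g,\xi\rangle=\langle g,r\rangle+\langle g,v\rangle+\langle g,u\rangle+\langle g,1_{B_0}\pi_{\rm far}/\pi_0\rangle+o(n^{-1/2}).$$
The third term is $o(n^{-1/2})$, because $\sup|u|\preceq n^{-1/2}$ and $g$ vanishes for $|k|\le\Lambda^2$. The fourth is $o(n^{-1/2})$ by (16) and Lemma 5. For the first, (11), (15) and (16) give
$$n\langle g,r\rangle^2\le C\lambda\kappa/\tau+m^Ce^ix^{-3/2}+o(1)=C\lambda\kappa/\tau+o(1).$$
For the second, recall that $F_g=0$ on $S$. By (8), (9), (7) and property 4 of Lemma 4,
$$n\langle g,v\rangle^2\le n\int_{U_S}|\theta-\theta^\circ|^2d\hat\mu\int|\nabla F_g|^2d\hat\sigma\le\Lambda^C\sqrt n\,L\,\eta\,e^{-i}=\Lambda^C\tau L.$$

These bounds are uniform in $g$. Let $\Pi'$ be the orthogonal projection on $\{1_{B_1}g:g\in V\}$. By (17), this space has dimension $M$, and
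$$n\|\Pi'\xi\|^2\le\Lambda^C(\tau L+\lambda\kappa/\tau)+o(1).$$

It remains to bound the left side from below. Let $Y_j\in\mathbb R^M$ list the values of an orthonormal basis of this space at the $j$-th observation. Then $\mathbb EY_jY_j^{\top}$ is the identity matrix, $|\mathbb EY_j|\le1$ and $|Y_j|^2\le n^{0.9}$. Hence
$$n\|\Pi'\xi\|^2=\Big|n^{-1/2}\sum_j(Y_j-\mathbb EY_j)\Big|^2$$
has mean at least $M-1$ and variance at most $2M+4n^{-0.1}M$. By Chebyshev's inequality, it exceeds $M/2$ with probability tending to one. $\square$

**Proof of Theorem 1.** Take $c_0=1/(5C_1)$. For each large $I$, let $i$ be given by property 2 of Lemma 2, and set
$$x_I=e^i\sqrt{M_i}\,(\log i)^{C_2},$$
where $C_2$ is chosen below. Suppose that $x\in[x_I,2x_I]$ and $x\ge n^{c_0}$. Then $i\asymp m$ and $0\le\log x-i=O(\Lambda)$. Also $M_i\ge m^{d-2}\Lambda^{-C}\ge\sqrt m$, since $d\ge3$. Both propositions therefore apply. With probability tending to one,
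$$M_i\le\Lambda^{C_3}\big(\tau L+M_i^{3/2}/\tau\big),\qquad\tau\asymp\Lambda^{C_2}\sqrt{M_i},$$
where $C_3$ does not depend on $C_2$. For $C_2=C_3+1$, the second term contributes at most $M_i/2$. Thus
$$L\ge\Lambda^{-C}\sqrt{M_i}\ge\Lambda^{-C'}m^{(d-2)/2}.$$
By (9), this gives the event in (1).

For part 1, use the sample sizes $n=\lceil(x_I/\eta)^2\rceil$. For part 2, take $I=\lfloor m/(4C_1)\rfloor$ and $\eta_n=x_I/\sqrt n$ for large $n$. This is admissible, because $n^{c_0}\le x_I\le n^{1/4+o(1)}$.

For part 3, apply Proposition 1 with $i=\lfloor\log(\eta\sqrt n)\rfloor$, together with property 3 of Lemma 2. The sum of $1/n$ over the sample sizes belonging to a given $i$ tends to $2$. The exceptional sample sizes therefore have logarithmic density zero. $\square$

## 3 Full-dimensional mixing distributions: a case with a parametric rate

The counterexample depends on $Q_0$ having lower-dimensional support. If $Q_0$ has a full-dimensional part in the following sense, the MLE is asymptotically equivalent to the empirical estimator, as in the univariate theorem of [8].

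**Theorem 2.** *Let $d\ge1$ and assume (B1). Suppose that $Q_0$ has compact support in $[0,R)^d$ and dominates a positive multiple of Lebesgue measure on some $d$-dimensional cube. Then $\ell_1(\hat\pi_n,\bar\pi_n)=o_{\mathbb P}(n^{-1/2})$. In particular, $\ell_p(\hat\pi_n,\pi_0)=O_{\mathbb P}(n^{-1/2})$ for all $p\in[1,\infty]$.*

*Proof.* The tails of $\pi_0$ are exponential, so Lemma 3 holds on $\Omega_n$. Let $E=\{\pi_0\ge m^C/n\}$ with $C$ large. Then $\hat\pi\ge\pi_0/2$ on $E$, so $\sum_E\pi_0|r|\preceq n^{-1/2}$. Also $\pi_0(E^c)\preceq1/n$. Since $|r|\le r+2$ and $\sum\pi_0r\le0$,
$$\sum_{E^c}\pi_0|r|\le2\pi_0(E^c)+\sum_E\pi_0|r|.$$
Thus $\lambda\preceq1$.

Let $y$ be the centre of the cube. Then $\pi_0(k)\ge cb_ky^k$. Hence $D$ is holomorphic on the polydisc $\mathbb D=\{|z_j|<y_j,\ j\le d\}$, where it satisfies $D\preceq n^{-1/2}$. On a closed real subcube contained in $\mathbb D$, the integral of $|D|=D$ is at most $C\kappa/n\preceq1/n$.

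Cauchy's estimate for $\nabla D$ turns this integral bound into $|D|\le n^{-1/2-c}$ on the subcube. The two-constants theorem, applied in one variable at a time, extends the bound to $\frac12\mathbb D$ with a smaller $c>0$. Therefore $b_k|r(k)|\le C^{|k|}n^{-1/2-c}$. Since $|\hat\pi-\bar\pi|\le|r|$,
$$\sum_{|k|\le\Lambda^2}|\hat\pi-\bar\pi|\le n^{-1/2-c+o(1)}.$$

The remaining cells have $\pi_0$-mass $t\ll1$. By the Cauchy–Schwarz inequality, they contribute at most $\|\xi\|\sqrt t+\sqrt{2\Delta t}+\Delta=o(n^{-1/2})$. The last assertion follows from $\sum_k\sqrt{\pi_0(k)}<\infty$. $\square$

## 4 Conclusions

For the standard PSD families in every fixed dimension $d\ge3$, the assumptions of [2] do not imply that the MLE has the parametric rate in any $\ell_p$-distance. The guarantee proved there for the hybrid estimator is thus strictly stronger than any that can hold for the MLE under those assumptions. The loss occurs in a correctly specified convex model, and it affects a fixed linear combination of finitely many cell probabilities.

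Several questions are not settled here. For a fixed $Q_0$, the lower bound is proved along a subsequence and the upper bound along a set of logarithmic density one. We have not shown that these two sets of sample sizes meet. The upper bound concerns only the mixing distributions in (B2), so other mixing distributions might produce a larger power of $\log n$. Finally, the exponent $(d-2)/2$ vanishes at $d=2$, and our argument does not decide the conjecture for general $Q_0$ in dimensions one and two.

## Appendix

We identify $g$ with $F=F_g=\sum_kF_kz^k$, so that $\|F\|_*^2=\sum_kF_k^2a^{|k|}/b_k$.

**Proof of Lemma 1.** The function $F$ is $*$-orthogonal to $qG$ for every polynomial $G$.

*Case (i).* The adjoint of multiplication by $z_j$ is $a\partial_j$, so $q(a\nabla)F=0$. Hence $\Phi=e^{-z_0\cdot z/a}F$ solves
$$a^2\sum_j\partial_j^2\Phi=\rho^2\Phi.$$
The maximum principle and the Schauder estimate on the ball bounded by $S$ give $\sup_S|\nabla F|\le C\|F\|_{C^3(S)}$. By Sobolev embedding and interpolation on $S$,
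$$\|F\|_{C^3(S)}\le C\|F\|_{H^{d+3}(S)}\le C|g|_0^{3/4}\|F\|_{H^{4(d+3)}(S)}^{1/4}.$$
The last norm is at most $C\|g\|$ by (4).

*Case (ii).* We conjugate by a dilation, in the spirit of Combes and Thomas [4]. Multiplication by a coordinate is bounded above and below for $\|\cdot\|_*$. We can therefore fix $\varepsilon\le1$ and $\rho_0\le a/(2d)$ such that
$$\|(q_{\rho'}-z_d^2)G\|_*\le\tfrac14\|z_d^2G\|_*$$
for all $\rho'\le\rho_0$ and all polynomials $G$.

Let $t=\rho/\rho_0<1$, normalize $\|F\|_*=1$, and put $\tilde F(z)=F(tz)$. The dilation is self-adjoint, and $q_{t\rho}(tz)=t^2q_\rho(z)$. So $\tilde F$ is $*$-orthogonal to every $q_{t\rho}G$. It follows that
$$|\langle\tilde F,q_{\rho_0}G\rangle_*|=|\langle\tilde F,(q_{\rho_0}-q_{t\rho})G\rangle_*|\le\tfrac23\|\tilde F\|_*\|q_{\rho_0}G\|_*.$$
Consequently,
$$\|\tilde F\|_*\le2\inf_G\|\tilde F-q_{\rho_0}G\|_*. \tag{18}$$

Let $P_j$ be the Taylor polynomial of $\tilde F$ of degree $j$, so that $\|\tilde F-P_j\|_*\le t^j$. Since $tS_{\rho_0}=S$, (4) shows that the $L_2$-norm of $P_j$ on $S_{\rho_0}$ is at most $C(|g|_0+t^j)$.

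Map $S_{\rho_0}$ affinely to the unit sphere and take the harmonic extension of the boundary values of $P_j$. This gives a polynomial of degree at most $j$ that differs from $P_j$ by a multiple of $q_{\rho_0}$. Its $L_2$-norm on the enclosed solid is at most $C(|g|_0+t^j)$. As in Lemma 2, its coefficients are then at most $C^{j+1}(|g|_0+t^j)$. By (18),
$$\|\tilde F\|_*\le C_4^{j+1}(|g|_0+t^j)\qquad(j\ge0),$$
where $C_4>1$ does not depend on $\rho$.

Now fix $\rho$ so small that $t\le C_4^{-4}$. Since $g$ is non-zero and $*$-orthogonal to $\mathcal K$, we have $0<|g|_0\le C$. Take the least $j\ge0$ with $t^j\le|g|_0$. Then $C_4^j\le t^{-j/4}\le C|g|_0^{-1/4}$, so $\|\tilde F\|_*\le C|g|_0^{3/4}$. By (4),
$$|g|_1\le t^{-1}\sup_{S_{\rho_0}}|\nabla\tilde F|\le C|g|_0^{3/4}.\qquad\square$$

**Proof of Lemma 5.**

*Case (i).* Let $K=\lceil\Lambda\rceil$, and let $\mathcal E$ consist of the functions supported on $\{|k|\le\Lambda^7\}$. We first show that, uniformly over real $\theta$ and $j\ge\Lambda^5$,
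$$\mathrm{dist}\big((\theta\cdot z)^j,\mathcal I\big)\ll\|(\theta\cdot z)^j\|. \tag{19}$$
The norm $\|\cdot\|_*$ is the Fock norm, which is invariant under rotations. After rotating $z_0$, it therefore suffices to consider $z_1^j$. Write $q^2=z_1^4-\tilde q$. The polynomial $\tilde q$ has bounded coefficients, total degree at most $4$, and degree at most $3$ in $z_1$. Modulo $q^2$,
$$z_1^j\equiv z_1^{j-4K}\tilde q^K.$$
The absolute values of the coefficients on the right sum to at most $C^K$. Each monomial has degree between $j-4K$ and $j-K$ in $z_1$, and degree at most $4K$ in the other variables. Thus
$$\frac{\|z_1^{j-4K}\tilde q^K\|_*^2}{\|z_1^j\|_*^2}\le C^K\frac{(4K)!\,(j-K)!}{j!}\le\Big(\frac{CK^4}{j}\Big)^K\ll1,$$
which proves (19).

The sequence $g_{\theta,j}(k)=(\theta/a)^k1_{\{|k|=j\}}$ corresponds to a multiple of $(\theta\cdot z)^j$. Its integral against $\hat\mu_{\rm far}$ is $1_{\{|k|=j\}}\pi_{\rm far}/\pi_*$. For $j\le j_n$,
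$$\int\|g_{\theta,j}\|_*\,d\hat\mu_{\rm far}\le\sum_{|k|=j}\pi_{\rm far}(k)/\sqrt{\pi_*(k)}\preceq n^{-1/2}.$$
Integrating (19) and using (3), we find for $\pi'=\pi_{\rm far}$ and for $\pi'=\pi_{\rm out}$ that
$$\mathrm{dist}\big(1_{\{\Lambda^5\le|k|\le j_n\}}\pi'/\pi_0,\ \mathcal I\big)\ll n^{-1/2}. \tag{20}$$
This proves property 1.

The total mass of $\hat\mu_{\rm far}$ is $\pi_{\rm far}(0)\preceq n^{-1/2}$, and $\|g_{\theta,j}\|_*^2=(|\theta|^2/a)^j/j!$. By Minkowski's inequality,
$$\|1_{\{|k|>\Lambda^7\}}\pi_{\rm mid}/\pi_0\|\preceq n^{-1/2}\Big(\sum_{j>\Lambda^7}\frac{(\Lambda^6/a)^j}{j!}\Big)^{1/2}\ll n^{-1/2}.$$
Recall that $\hat\pi\ge\pi_0/2$ on $B$. Property 2 therefore holds with $\mathcal G$ an $e^{-\Lambda^2}n^{-1/2}$-net of the ball of radius $m^Cn^{-1/2}$ in $\mathcal E$.

For property 3, let $|k|<\Lambda^5$. Property 1 of Lemma 4, applied at the cells $k+\beta$ with $|\beta|=K$, gives
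$$\pi_{\rm out}(k)\le\frac{\Lambda^{-3K}}{k!}\int\Big(\sum_l\theta_l\Big)^K\theta^kd\hat\mu_{\rm far}\preceq\big(C\Lambda^{-1/2}\big)^K\sqrt{\frac{\pi_0(k)}n}\ll\sqrt{\frac{\pi_0(k)}n}. \tag{21}$$
On the rest of $B$ we have $s\ll n^{-1/2}$. So $\pi_{\rm out}(B)\ll n^{-1/2}$.

Let $g$ be as in the statement, and split $\sum_Bg\,\pi_{\rm out}$ into three ranges.

- The cells with $|k|<\Lambda^5$ contribute $\ll1/n$, by (21).
- The cells with $\Lambda^5\le|k|\le j_n$ contribute $\ll1/n$, by (20).
- For $|k|>j_n$ we have $\pi_0(k)\le Cd^{|k|}/n$. Hence $|g(k)|s(k)\le Cd^{-|k|/2}/n\ll1/n$.

Finally, $\langle g,w_2\rangle=\sum_Bg\,\pi_{\rm out}-\sum_Bg\,\pi_{\rm out}w$. The second sum is $\ll1/n$, because $\sup|g|\ll1$ by (6), and $\sum_Bs|w|\preceq1/n$ by (10).

*Case (ii).* Property 3 is trivial. We start with the sequences $(t^l)_{0\le l\le Cm}$ for $t\in[0,1]$. Cover $[0,1]$ by $O(\Lambda)$ intervals that shrink dyadically towards $1$, such that the concentric complex discs of twice the radius lie in $\{|z|\le1+1/m\}$. On each interval, expand in $t$ to order $\lceil\Lambda^2\rceil$. By Cauchy's estimates, all these sequences lie within uniform distance $C2^{-\Lambda^2}$ of one space of dimension $O(\Lambda^3)$.

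On $B$, the function $s$ is within a power of $m$ of
$$s'(k)=a^{(j_n+\min(|k|,j_n))/2}.$$
Let $\theta_j$ be the largest coordinate of $\theta$, and put $0/0=0$ and $0^0=1$. On each of the sets $B_0$ and $B\setminus B_0$ we can write
$$\theta^k/s'(k)=c(\theta)\,t^{\,l(k)}\prod_{j'\ne j}(\theta_{j'}/\theta_j)^{k_{j'}}.$$
Here $t\in[0,1]$, and $l(k)$ is the distance of $|k|$ from one of the two endpoints of its range on that set. The factor $c(\theta)$ is the value of the left side at a point of $B$ on the $j$-th axis. Consequently,
$$\int c(\theta)\,d\hat\mu_{\rm far}\preceq\sum_B\pi_{\rm far}/s\preceq1.$$

Approximate each of the $d$ geometric factors as above, and integrate. This gives a non-random space $\mathcal U$ of functions on $B$, with $\dim\mathcal U\le\Lambda^C$, such that $\pi_{\rm far}/s$ is at uniform distance $\ll1$ from $\mathcal U$. Since $\|1_{B_0}s/\pi_0\|\preceq n^{-1/2}$, property 1 holds with $\mathcal E=(1_{B_0}s/\pi_0)\,\mathcal U$.

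For property 2, Lemma 4 and (5) give
$$1_B\,\pi_{\rm far}/\hat\pi\approx1_B\,\pi_{\rm far}/(\pi_0+\pi_{\rm far}).$$
Take a uniform $e^{-\Lambda^2}$-net of the ball of radius $m^C$ in $\mathcal U$. Multiply its elements by $s$ and take positive parts. We obtain at most $\exp(\Lambda^C)$ functions $\tilde\pi\ge0$, one of which satisfies $|\pi_{\rm far}-\tilde\pi|\le\epsilon s$ on $B$, with $\epsilon\ll1$. For this function,
$$\pi_0\Big(\frac{\pi_{\rm far}}{\pi_0+\pi_{\rm far}}-\frac{\tilde\pi}{\pi_0+\tilde\pi}\Big)^2\le\min\Big(\pi_0,\frac{\epsilon^2s^2}{\pi_0}\Big)\le\frac{4\epsilon}n.$$
Summing over $B$ proves property 2, with $\mathcal G$ the set of the functions $1_B\,\tilde\pi/(\pi_0+\tilde\pi)$. $\square$

## References

[1] F. Balabdaoui, H. Besdziek and Y. Wang (2025). Parametric convergence rate of some nonparametric estimators in mixtures of power series distributions. arXiv:2508.00163.

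[2] F. Balabdaoui, H. Besdziek and Y. Wang (2025). Parametric convergence rate of a non-parametric estimator in multivariate mixtures of power series distributions under conditional independence. arXiv:2509.05452.

[3] D. Böhning and V. Patilea (2005). Asymptotic normality in mixtures of power series distributions. *Scand. J. Statist.* 32, 115–131.

[4] J. M. Combes and L. Thomas (1973). Asymptotic behaviour of eigenfunctions for multiparticle Schrödinger operators. *Comm. Math. Phys.* 34, 251–270.

[5] F. Dai and Y. Xu (2013). *Approximation Theory and Harmonic Analysis on Spheres and Balls.* Springer.

[6] G. Glaeser (1963). Racine carrée d'une fonction différentiable. *Ann. Inst. Fourier* 13, 203–210.

[7] Y. Han, U. Martínez León and J. Qian (2026). Local statistical adaptation of the nonparametric maximum likelihood estimator in mixture models. arXiv:2612.29396.

[8] D. Lambert and L. Tierney (1984). Asymptotic properties of maximum likelihood estimates in the mixed Poisson model. *Ann. Statist.* 12, 1388–1399.

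[9] B. G. Lindsay (1995). *Mixture Models: Theory, Geometry and Applications.* Institute of Mathematical Statistics.

[10] V. Patilea (2001). Convex models, MLE and misspecification. *Ann. Statist.* 29, 94–123.

[11] T. L. Scholten and R. Blume-Kohout (2016). Behavior of the maximum likelihood in quantum state tomography. arXiv:1609.04385.

[12] C. Schwemmer, L. Knips, D. Richart, H. Weinfurter, T. Moroder, M. Kleinmann and O. Gühne (2015). Systematic errors in current quantum state tomography tools. *Phys. Rev. Lett.* 114, 080403.

[13] S. van de Geer (2000). *Empirical Processes in M-Estimation.* Cambridge University Press.

[14] Y. Zhang and S. Volgushev (2026). Adaptivity of the NPMLE to finitely discrete mixing distributions in Gaussian/Poisson mixtures. arXiv:2604.12087.
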